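\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\nH}[1]{\|#1\|_{\mathcal{H}}}

\begin{document}

\title{Efficient Inference on the Causal Dose Response Function\\ over Arbitrary Classes of Contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypotheses about a causal dose response function can be tested by estimating its covariance with each function in a class and taking the supremum. Existing theory requires the class to be Donsker, which rules out the multiscale classes needed to detect localized effects. We remove this requirement. For every class and sample size, we construct an estimator whose expected supremum error is at most that of the efficient Gaussian process, with leading constant one, plus the usual second-order bias. The relative excess vanishes at a rate that does not depend on the class, provided the nuisance estimators are consistent uniformly in the dose. No entropy or envelope condition is needed, and the Gaussian process need not be tight. For a fixed class, the supremum statistic and its bootstrap have the efficient limiting distribution whenever that limit is finite. When it is infinite, no estimator has local minimax risk of order $n^{-1/2}$. As an application, a single test detects H\"older alternatives of every order $s$ at the rate $(\log n/n)^{s/(2s+1)}$, whereas the one-step test based on a fixed Donsker class cannot improve on $n^{-s/(2s+2)}$.
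\end{abstract}

\section{Introduction}

Observational studies often ask how an outcome responds to an exposure measured on a continuous scale. A natural summary is the causal dose response function, which gives the mean outcome if the whole population were assigned a given exposure level. Without parametric assumptions this function cannot be estimated at the rate $n^{-1/2}$, so the standard route to tests and confidence sets is closed.

One line of work smooths a doubly robust pseudo-outcome \citep{kennedy} and bases tests or bands on the smoother \citep{doss, takatsu}. A second line avoids a bandwidth by estimating many smooth contrasts of the curve at once. \citet{westling} uses its covariances with indicators of half-lines, with cross-fitted nuisance estimators. \citet{hudson} allow a general class $\cH$. Their main theorem says that a one-step estimator is asymptotically linear uniformly over $\cH$, under a Donsker condition and a rate condition on the nuisance estimators. \citet{osom} extend the approach to other function-valued parameters and retain the Donsker condition. Cross-fitting removes the part of this condition that concerns the nuisance estimators, but not the part that concerns $\cH$.

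Outside causal inference, there are three main ways of going beyond Donsker classes. Smoothed empirical processes can converge over classes whose Gaussian limit is tight, under smoothness conditions \citep{gine, radulovic}. Suprema can be approximated by Gaussian suprema without tightness, under entropy and envelope conditions \citep{cck13, cck14}. Finally, \citet{bartl} combine robust mean estimation with generic chaining. Given approximate knowledge of $L_2$ distances and an $L_4$--$L_2$ norm equivalence, they estimate the means of a general class with error at most a constant multiple of the Gaussian one. Their work is the closest to ours in method. Because of the constant, it gives neither efficiency nor a limiting distribution with which to calibrate a test.

In this paper, we show that the Gaussian bound is attainable with constant one for the dose response contrasts, whatever the class. The result is a finite-sample inequality, so the class may change with $n$. For a fixed class, it yields the limit theorem on which the test of \citet{hudson} rests whenever the limit is finite. For classes with a tight limit, which include theirs, the nuisance estimators need only be consistent in $L_2$. The main new tool is a comparison between empirical and Gaussian suprema that uses chaining only in its error term.

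Section 2 sets out the problem. Section 3 presents the estimator, the test and their properties. Section 4 describes a specific class and the power it gains, and Section 5 discusses limitations. Proofs are in the Appendix.

\section{Overview}

\subsection{Identification of the Dose Response Function}

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with covariates $W\in\mathbb{R}^q$, exposure $A\in[0,1]$ and outcome $Y\in[-1,1]$. Let $Q_0(w,a)=E_0[Y|W=w,A=a]$, and let $g_0(a|w)$ and $f_0(a)$ be the conditional and marginal densities of $A$. Under consistency, no unmeasured confounding and positivity, the dose response function is $\theta_0(a)=E_0[Q_0(W,a)]$.

For a candidate curve $\theta^*$, the null hypothesis $H_0$ states that $\theta_0-\theta^*$ is constant. The choice $\theta^*=0$ gives the hypothesis of a flat curve. We assume the following throughout.
\begin{itemize}
\item[] \textbf{Assumption A.} For some $B\ge2$, we have $B^{-1}\le g_0\le B$ and $|\theta^*|\le B$.
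\end{itemize}
\citet{hudson} do not list the upper bound on $g_0$, though it is customary \citep{doss}. We assume no smoothness. We write $\|\cdot\|_p$ for the norm of $L_p[0,1]$, and $C$ for a constant that depends only on $B$ and may change between appearances.

The contrasts of interest are
\[
\psi_0(h)=\Cov_0\{\theta_0(A)-\theta^*(A),h(A)\}=\int m_0h,\qquad h\in L_2[0,1],
\]
where $m_0=\{\theta_0-\theta^*-\int(\theta_0-\theta^*)f_0\}f_0$. We write $\psi_P$ for the same parameter under $P$. Define the pseudo-outcome
\[
\xi_0(o)=\theta_0(a)-\theta^*(a)+\frac{f_0(a)}{g_0(a|w)}\{y-Q_0(w,a)\},
\]
and let $\zeta_0=\xi_0-E_0\xi_0$ and $\bar h=h-\int hf_0$. By Lemma 1 of \citet{hudson}, the efficient influence function of $\psi_0(h)$ is
\begin{equation}
\phi_0(o;h)=\zeta_0(o)\bar h(a)-\psi_0(h)+\int\{Q_0(w,a')-\theta_0(a')\}\bar h(a')f_0(a')\,da'.
\label{eif}
\end{equation}

\subsection{Summary of Proposed Methodology}

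Let $\G$ be the centered Gaussian process with covariance $E_0[\phi_0(O;h_1)\phi_0(O;h_2)]$, and write $\nH{x}=\sup_{h\in\cH}|x(h)|$. Gaussian suprema are taken over a countable $L_2$-dense subset. The test of \citet{hudson} is justified by the convergence in distribution
\begin{equation}
n^{1/2}\nH{\psi_n-\psi_0}\rightsquigarrow\nH{\G}
\label{limit}
\end{equation}
for an estimator $\psi_n$. We ask for which classes this can be achieved.

Let $Z$ be white noise on $[0,1]$, that is, the centered Gaussian process with covariance $\int h_1h_2$. The \emph{Gaussian width} of $\cH$ is $\omega=E\nH{Z}$. We call $\cH$ \emph{pregaussian} if $Z$ has a tight version in $\ell^\infty(\cH)$. Adding a constant to $h$ does not change $\psi_0(h)$, so one can always take $\cH$ to be \emph{centered}, meaning that $\int h=0$ for each member. A centered Donsker class is pregaussian, and a pregaussian class has finite width. Neither implication can be reversed.

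We have $\Var\,\G(u)\le C\|u\|_2^2$. If $\Var_0(Y|W,A)\ge\sigma_0^2>0$, then also $\Var\,\G(u)\ge\sigma_0^2B^{-5}\|u\|_2^2$ for centered $u$. In that case Anderson's inequality gives, for centered classes,
\begin{equation}
\sigma_0\,\omega/C\le E\nH{\G}\le C\omega .
\label{equiv}
\end{equation}
Finite width is therefore exactly the condition under which the limit in \eqref{limit} is finite.

The one-step estimator fails on large classes because some members, or differences between members, have tall narrow peaks that the sample cannot average. We split each $h$ into a part $Th$ without such peaks and a remainder with small $L_1$ norm. We use a one-step estimator for the first part and a plug-in estimator for the second. The peaks are removed gradually, so that the split does not appreciably inflate the Gaussian supremum.

\section{Inferential Procedure}

\subsection{Estimation of $\psi_0(h)$}

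Suppose that $0<\omega<\infty$. Take successively finer partitions $\mathcal{P}_0=\{\cH\},\mathcal{P}_1,\ldots$ of $\cH$ with $|\mathcal{P}_k|\le2^{2^k}$, and regard the cells of $\mathcal{P}_k$ as the nodes at level $k$ of a tree. Let $c_k(h)$ be the node at level $k$ that contains $h$. Choose $h_c\in c$ for each node, except that $h_c=0$ at the root. For a node $c$ at level $k\ge1$ with parent $c^-$, put
\[
d_c=h_c-h_{c^-},\qquad D_c=\mathrm{diam}(c^-)+2^{2-k}\omega,
\]
where diameters are measured in $L_2$. Then $\|d_c\|_2\le D_c$, siblings share the value $D_c$, and $D_c$ decreases along each branch. Let
\[
\gamma_k=\sup_{h\in\cH}\sum_{j>k}2^{j/2}D_{c_j(h)} .
\]
The next lemma is a form of the majorizing measure theorem of \citet{tal87}.

\begin{lemma}
The partitions can be chosen so that $\gamma_0\le C\omega$ and, if $\cH$ is pregaussian, so that also $\gamma_k\to0$.
\end{lemma}

Fix such partitions. Then $h=\sum_{k\ge1}d_{c_k(h)}$ in $L_2$. Take a tuning parameter $\epsilon$ with $n^{-1/8}\le\epsilon<1$. Let $\vartheta(s)$ equal $0$ for $s\le\epsilon^2$, equal $\pi/2$ for $s\ge\epsilon$, and be affine in $\log s$ in between. For $c$ at level $k$, define the following functions of the dose:
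\[
x_c=\max\{1,|d_c|/D_c\},\qquad \vartheta_c=\vartheta(n^{-1/2}2^{k/2}x_c),\qquad \tilde d_c=d_c\cos^2\vartheta_c .
\]
We set
\[
Th=\sum_{k\ge1}\tilde d_{c_k(h)} .
\]
Since $\tilde d_c=0$ when $2^k\ge n$, the map $T$ takes finitely many values. It does not depend on the data.

Truncating the links of a chain is a classical device \citep{ossiander, tal14}, which ordinarily costs a constant factor. Our key lemma shows that this truncation costs only a vanishing fraction of $\omega$. We write $\G_n=n^{1/2}(\PP_n-P_0)$ for the empirical process.

\begin{lemma}
For every $t\ge0$,
\[
E\Big(\sup_{h\in\cH}|\G_n\phi_0(\cdot\,;Th)|-t\Big)_+\le E\big(\nH{\G}-t\big)_++\frac{C\omega}{\{\log(1/\epsilon)\}^{1/2}} .
\]
The same holds if the $i$-th summand is multiplied by a random sign $e_i$, where the signs are uniform and independent of each other and of the data.
\end{lemma}

The proof applies Lindeberg's method and Gaussian integration by parts to a smooth maximum, as in \citet{chat05, chat06} and \citet{cck13}. Our smooth maximum is nested along the tree, with a temperature that depends on the node. Similar recursions appear in spin glass theory \citep{guerra}.

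To define the estimator, let $n$ be a multiple of three, discarding at most two observations. We rotate three folds $I_1,I_2,I_3$ of equal size, as in \citet{bonvini}, with indices read modulo 3. Let $\PP_v$ and $\Cov_v$ be the empirical mean and covariance on $I_v$, both with divisor $n/3$. From $I_{v+2}$, obtain any estimators $Q_v$ and $g_v$ with $|Q_v|\le1$ and $B^{-1}\le g_v\le B$. Put
\[
\theta_v(a)=\PP_{v+1}Q_v(\cdot,a),\qquad f_v(a)=\PP_{v+1}g_v(a|\cdot).
\]
Define $\xi_v$ and $m_v$ by substituting $(Q_v,g_v,\theta_v,f_v)$ into $\xi_0$ and $m_0$. Our estimator is
\begin{equation}
\psi_n(h)=\frac13\sum_{v=1}^3\left[\Cov_v\{\xi_v(O),Th(A)\}+\int m_v\,(h-Th)\right].
\label{est}
\end{equation}
With $Th=h$ and no sample splitting, this is the one-step estimator of \citet{hudson}.

We measure the nuisance errors at dose $a$ by
\[
\rho_{Q,v}(a)=\|Q_v(\cdot,a)-Q_0(\cdot,a)\|_{L_2(P_{0,W})},\qquad
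\rho_{g,v}(a)=\|g_v(a|\cdot)-g_0(a|\cdot)\|_{L_2(P_{0,W})},
\]
and let $\delta_n=\max_vE\|\rho_{Q,v}+\rho_{g,v}\|_\infty$. The second-order bias is $\Delta_n=\max_v\sup_{h\in\cH}|\int b_v\bar hf_0|$, where
\[
b_v(a)=\int\left\{\frac{\check f_v(a)g_0(a|w)}{f_0(a)g_v(a|w)}-1\right\}\{Q_0(w,a)-Q_v(w,a)\}\,dP_{0,W}(w)
\]
and $\check f_v(a)=\int g_v(a|w)\,dP_{0,W}(w)$. Since $|\check f_v-f_0|\le\rho_{g,v}$, the Cauchy--Schwarz inequality gives $|b_v|\le C\rho_{Q,v}\rho_{g,v}$. Hence, for any conjugate exponents $p$ and $p'$,
\begin{equation}
\Delta_n\le C\sup_{h\in\cH}\|h\|_{p'}\,\max_v\|\rho_{Q,v}\rho_{g,v}\|_p .
\label{bias}
\end{equation}
We can now state the main result.

\begin{theorem}
Let $\cH\subset L_2[0,1]$ be any class with $0<\omega<\infty$, and let $n^{-1/8}\le\epsilon<1$. Then
\begin{equation}
\psi_n(h)-\psi_0(h)=\frac1n\sum_{i=1}^n\phi_0(O_i;Th)+r_n(h),\qquad
E\big(\nH{r_n}-\Delta_n\big)_+\le\frac{C\omega}{n^{1/2}}\Big(\epsilon+\frac{\delta_n}{\epsilon^2}\Big).
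\label{linear}
\end{equation}
Moreover, for every $t\ge0$,
\begin{equation}
E\big(n^{1/2}\nH{\psi_n-\psi_0}-t\big)_+\le E\big(\nH{\G}-t\big)_+
+C\omega\left[\frac1{\{\log(1/\epsilon)\}^{1/2}}+\frac{\delta_n}{\epsilon^2}\right]+n^{1/2}E\Delta_n .
\label{main}
\end{equation}
The constant $C$ depends only on $B$.
\end{theorem}

Suppose that $\delta_n\to0$, and let $\epsilon\to0$ slowly enough that $\delta_n/\epsilon^2\to0$. Under the conditions of \eqref{equiv}, the case $t=0$ reads
\[
E\nH{\psi_n-\psi_0}\le\{1+o(1)\}\,n^{-1/2}E\nH{\G}+E\Delta_n ,
\]
where the $o(1)$ term is the same for all classes. In particular, $\cH$ may grow with $n$ at any speed. The bias is then negligible once $E\Delta_n=o(n^{-1/2}\omega)$.

For a fixed, uniformly bounded class, \eqref{bias} gives $\Delta_n=o_P(n^{-1/2})$ whenever the product of the two $L_2$ errors is $o_P(n^{-1/2})$. This is how \citet{hudson} describe their rate condition B2 in words. Their displayed condition bounds only the integral of $|Q_v-Q_0||g_v-g_0|$, which is not enough. For example, let $W$ be a fair coin, $Q_0=0$, $g_0=1$, $Q_v=tw$ and $g_v=1+t(1-w)\cos2\pi a$. That integral is zero, but $b_v=-(t^2/4)\cos2\pi a$.

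Neither leading term in \eqref{main} can be improved in general. Part (a) below applies the local asymptotic minimax theorem. Part (b) adapts the mixture constructions of \citet{robins} and \citet{bkw}.

\begin{proposition}
(a) For bounded $s$ with $E_0s=0$, let $dP_{n,s}=(1+n^{-1/2}s)\,dP_0$. For every fixed class, every sequence of estimators $\hat\psi_n$ and every $t\ge0$,
\[
\sup_{\mathcal{S}}\liminf_{n\to\infty}\max_{s\in\mathcal{S}}E_{P_{n,s}}\big(n^{1/2}\nH{\hat\psi_n-\psi_{P_{n,s}}}-t\big)_+\ge E\big(\nH{\G}-t\big)_+ ,
\]
where $\mathcal{S}$ ranges over finite sets of such $s$. Equality holds for $\psi_n$ if $\omega<\infty$ and the last two terms of \eqref{main} tend to zero under each $P_{n,s}$.

(b) Let $\cH$ be centered and $\delta_Q,\delta_g\in(0,1]$. Consider the distributions satisfying Assumption A for which the fits $Q_v=0$ and $g_v=1$ have $\|\rho_{Q,v}\|_\infty\le\delta_Q$ and $\|\rho_{g,v}\|_\infty\le\delta_g$. Over these, every estimator has $\sup_PE_P\nH{\hat\psi_n-\psi_P}\ge\delta_Q\delta_g\sup_{h\in\cH}\|h\|_1/8$.
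\end{proposition}

By (a), no estimator has local minimax risk of order $n^{-1/2}$ when $E\nH{\G}=\infty$. Part (b) matches \eqref{bias} with $p=\infty$, up to a constant.

\subsection{Inference on $\sup_{h\in\cH}|\psi_0(h)|$}

We test $H_0$ with the statistic $n^{1/2}\nH{\psi_n}$, calibrated by a multiplier bootstrap. With $u_v=u-\int uf_v$, estimate the influence function under $H_0$ by
\[
\phi_v(o;u)=\frac{f_v(a)}{g_v(a|w)}\{y-Q_v(w,a)\}u_v(a)+\int\{Q_v(w,a')-\theta_v(a')\}u_v(a')f_v(a')\,da' .
\]
For independent random signs $e_i$, let
\[
\Psi_n^\sharp=\sup_{h\in\cH}\Big|n^{-1/2}\sum_{v=1}^3\sum_{i\in I_v}e_i\phi_v(O_i;Th)\Big| ,
\]
and let $t_n$ be its $1-\alpha$ quantile given the data. Following \citet{hudson}, we have made $t_n$ free of $\theta^*$, so one bootstrap serves all the tests needed for a confidence set.

For a fixed class, we need the first assumption below and either one of the other two.
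\begin{itemize}
\item[] \textbf{Assumption C1.} $0<\omega<\infty$ and $\Delta_n=o_P(n^{-1/2})$.
\item[] \textbf{Assumption C2.} $\epsilon=\epsilon_n\to0$ and $\delta_n/\epsilon_n^2\to0$.
\item[] \textbf{Assumption C3.} $\cH$ is pregaussian, $\epsilon$ is fixed, and $\max_v\|\rho_{Q,v}+\rho_{g,v}\|_2=o_P(1)$.
\end{itemize}

\begin{theorem}
Suppose that C1 holds, together with C2 or C3.
\begin{enumerate}
\item[(a)] We have $\nH{r_n}=o_P(n^{-1/2})$, each $\psi_n(h)$ is asymptotically linear with influence function $\phi_0(\cdot\,;h)$, and \eqref{limit} holds.
\item[(b)] Under C3, $n^{1/2}(\psi_n-\psi_0)$ converges weakly to $\G$ in $\ell^\infty(\cH)$. If also $\{\phi_0(\cdot\,;h):h\in\cH\}$ is Donsker, the asymptotic linearity in (a) is uniform over $\cH$.
\item[(c)] Under $H_0$, the conditional distribution of $\Psi^\sharp_n$ converges weakly in probability to that of $\nH{\G}$. For every $\kappa>0$,
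\[
\limsup_{n\to\infty}P_0\big(n^{1/2}\nH{\psi_n}>t_n+\kappa\big)\le\alpha .
\]
If the distribution function of $\nH{\G}$ is continuous and strictly increasing at its $1-\alpha$ quantile, the probability with $\kappa=0$ tends to $\alpha$.
\end{enumerate}
\end{theorem}

Part (b) recovers the conclusion of Theorem 1 of \citet{hudson}, with no restriction on the complexity of the nuisance estimators. Under C2, parts (a) and (c) also cover classes for which $\G$ is not tight.

\section{Implementation}

\subsection{Construction of $\cH$}

\citet{hudson} identify the choice of $\cH$ as a main limitation of their method. Theorem 2 permits a default in the style of \citet{dumbgen}:
\[
\cH^{\mathrm d}=\big\{(2^j/j)^{1/2}\,\mathbf{1}_I:\ I\text{ a dyadic interval of length }2^{-j},\ j\ge1\big\}.
\]
A union bound shows that this class has finite width. It is not pregaussian, because the functions at scale $j$ have norm $j^{-1/2}$ while the maximum of $Z$ over them tends to $(2\log2)^{1/2}$. The usual one-step statistic is infinite on this class unless all pseudo-outcomes coincide, as one sees by shrinking $I$ around an observation. By \eqref{bias}, C1 holds if $\max_v\|\rho_{Q,v}\rho_{g,v}\|_2=o_P(n^{-1/2})$.

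\begin{corollary}
Fix $s>0$. Consider null curves $\theta_n^*$ for which $\theta_n^*-\theta_0$ has bounded H\"older norm of order $s$, and let $\lambda_n=\sup(\theta^*_n-\theta_0)-\inf(\theta^*_n-\theta_0)$.
\begin{enumerate}
\item[(a)] Under C1 and C2, the test based on $\cH^{\mathrm d}$, with any fixed $\kappa\ge0$, rejects with probability tending to one whenever $\lambda_n/(\log n/n)^{s/(2s+1)}\to\infty$.
\item[(b)] Let $\cH$ be any fixed $P_0$-Donsker class, and let $\lambda_n=o(n^{-s/(2s+2)})$. There are such curves for which the one-step estimators of \citet{hudson} at $\theta^*_n$ and at the true curve $\theta_0$ differ by $o_P(n^{-1/2})$, uniformly over $\cH$.
\end{enumerate}
\end{corollary}

The test in (a) does not use $s$, and its rate is the minimax rate for supremum-norm testing in Gaussian white noise \citep{lepski}. For Lipschitz curves the two rates are $(\log n/n)^{1/3}$ and $n^{-1/4}$. The barrier in (b) remains when the nuisance functions are known.

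\subsection{Choice of the Partitions and of $\epsilon$}

The partitions need not be optimal. For any choice with $\gamma_0<\infty$, the proof gives Theorem 1 with $\gamma_0$ in place of $\omega$, so the leading constant is still one. For $\cH^{\mathrm d}$, let $\mathcal{P}_{k+1}$ isolate each interval with $j<2^k$, group those with $2^i\le j<2^{i+1}$ for each $k\le i<2k$, and place the rest in one cell. The choice $\epsilon=\max(1/\log n,n^{-1/8})$ satisfies C2 whenever $\delta_n=o(1/\log^2n)$.

\section{Conclusion}

For the dose response contrasts, the Gaussian efficiency bound is attainable over any class, given suitably accurate nuisance estimators. In particular, supremum tests can be calibrated whenever their limit is finite.

Some limitations remain. Beyond pregaussian classes we use nuisance consistency that is uniform in the dose, and we have not shown that this is necessary. The relative error in Theorem 1 decays only logarithmically. Where their conditions hold, the approximations of \citet{cck14} are two-sided and can be much more accurate. Good partitions may be hard to compute for a general class, and we have not studied the method numerically. Finally, our estimator is not a substitution estimator, and we do not provide a targeted minimum loss-based version.

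\begin{thebibliography}{99}

\bibitem[Balakrishnan et al.(2023)]{bkw} Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem[Bartl and Mendelson(2025)]{bartl} Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.

\bibitem[Bonvini and Kennedy(2022)]{bonvini} Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

\bibitem[Chatterjee(2005)]{chat05} Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

\bibitem[Chatterjee(2006)]{chat06} Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Annals of Probability} \textbf{34}, 2061--2076.

\bibitem[Chernozhukov et al.(2013)]{cck13} Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics} \textbf{41}, 2786--2819.

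\bibitem[Chernozhukov et al.(2014)]{cck14} Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics} \textbf{42}, 1564--1597.

\bibitem[Doss et al.(2024)]{doss} Doss, C. R., Weng, G., Wang, L., Moscovice, I., and Chantarat, T. (2024). A nonparametric doubly robust test for a continuous treatment effect. \emph{Annals of Statistics} \textbf{52}. arXiv:2202.03369.

\bibitem[D\"umbgen and Spokoiny(2001)]{dumbgen} D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} \textbf{29}, 124--152.

\bibitem[Gin\'e and Nickl(2008)]{gine} Gin\'e, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. \emph{Probability Theory and Related Fields} \textbf{141}, 333--387.

\bibitem[Guerra(2003)]{guerra} Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. \emph{Communications in Mathematical Physics} \textbf{233}, 1--12.

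\bibitem[Hudson et al.(2023)]{hudson} Hudson, A., Geng, E. H., Odeny, T. A., Bukusi, E. A., Petersen, M. L., and van der Laan, M. J. (2023). An approach to nonparametric inference on the causal dose response function. arXiv:2306.07736.

\bibitem[Kennedy et al.(2017)]{kennedy} Kennedy, E. H., Ma, Z., McHugh, M. D., and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{Journal of the Royal Statistical Society, Series B} \textbf{79}, 1229--1245.

\bibitem[Lepski and Tsybakov(2000)]{lepski} Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. \emph{Probability Theory and Related Fields} \textbf{117}, 17--48.

\bibitem[Osom et al.(2026)]{osom} Osom, A., Shojaie, A., and Hudson, A. (2026). A general nonparametric framework for testing hypotheses about function-valued parameters. arXiv:2604.20045.

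\bibitem[Ossiander(1987)]{ossiander} Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Annals of Probability} \textbf{15}, 897--919.

\bibitem[Radulovi\'c and Wegkamp(2009)]{radulovic} Radulovi\'c, D. and Wegkamp, M. (2009). Uniform central limit theorems for pregaussian classes of functions. \emph{IMS Collections} \textbf{5}, 84--102.

\bibitem[Robins et al.(2009)]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} \textbf{3}, 1305--1321.

\bibitem[Takatsu and Westling(2025)]{takatsu} Takatsu, K. and Westling, T. (2025). Debiased inference for a covariate-adjusted regression function. \emph{Journal of the Royal Statistical Society, Series B} \textbf{87}.

\bibitem[Talagrand(1987)]{tal87} Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Mathematica} \textbf{159}, 99--149.

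\bibitem[Talagrand(2014)]{tal14} Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.

\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[van der Vaart and Wellner(1996)]{vdvw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Westling(2022)]{westling} Westling, T. (2022). Nonparametric tests of the causal null with nondiscrete exposures. \emph{Journal of the American Statistical Association} \textbf{117}, 1551--1562.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proofs of theoretical results}

\noindent\textbf{Proof of Lemma 1.}

The majorizing measure theorem \citep[Theorem 2.4.1]{tal14} states that any $\mathcal{F}\subset L_2$ has successively finer partitions, starting from $\{\mathcal{F}\}$ and with at most $2^{2^j}$ cells at level $j$, such that
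\[
\sup_{h\in\mathcal{F}}\sum_{j\ge0}2^{j/2}\mathrm{diam}\,c_j(h)\le C\,E\sup_{h,h'\in\mathcal{F}}Z(h-h').
\]
Taking $\mathcal{F}=\cH$ gives the first claim.

Suppose that $\cH$ is pregaussian. For each $l\ge1$, it has a finite partition $\mathcal{Q}_l$ on each cell of which $E\sup Z(h-h')\le2^{2-l}\omega$. We take $\mathcal{Q}_1=\{\cH\}$. Applying the theorem within cells gives partitions $\mathcal{Q}_{l,j}$ with at most $|\mathcal{Q}_l|2^{2^j}$ cells. Choose $k_l\ge l+1$ with $\log_2|\mathcal{Q}_l|\le2^{k_l-l-1}$, taking $k_1=2$. Let $\mathcal{P}_k$ be the common refinement of the $\mathcal{Q}_{l,k-l-1}$ for which $k_l\le k$. Then $\log_2|\mathcal{P}_k|\le\sum_{l\ge1}2^{k-l}=2^k$, and for every $l$ and $h$,
\[
\sum_{k\ge k_l}2^{k/2}\mathrm{diam}\,c_k(h)\le C2^{-l/2}\omega .
\]
This gives both claims.

\medskip
\noindent\textbf{Preliminary bounds.}

For $c$ at level $k$, we have $|d_c|\le D_cx_c$ and $\|x_c\|_2^2\le2$. The definition of $\vartheta$ then gives
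\begin{gather}
\|\tilde d_c\|_2\le D_c,\qquad \|\tilde d_c\|_\infty\le\epsilon n^{1/2}2^{-k/2}D_c, \label{link}\\
\|d_c-\tilde d_c\|_1\le\frac{2^{k/2}D_c}{\epsilon^2n^{1/2}}\int x_c^2\,\mathbf{1}(2^{k/2}x_c>\epsilon^2n^{1/2}). \label{link1}
\end{gather}
Let $R=h-Th$. Summing along a branch, and using $n^{-1/2}\le\epsilon^4$ and $\|R\|_2\le\gamma_0$, we obtain
\begin{equation}
\|R\|_1\le\frac{2\gamma_0}{\epsilon^2n^{1/2}}\le2\epsilon^2\gamma_0,\qquad
\|R\|_{4/3}\le\|R\|_1^{1/2}\|R\|_2^{1/2}\le2\epsilon\gamma_0 .
\label{resid}
\end{equation}

We also need an ordinary chaining bound. Let $\ell(o;u)$ be linear in $u$. Suppose that $|\ell(o;u)|\le C\|u\|_\infty$ and that $\|\ell(\cdot\,;\tilde d_c)\|_{L_2(P_0)}\le\sigma D_c$ for all nodes. For the empirical process $\G_m$ of $m\ge n/3$ observations and any $k\ge0$,
\begin{equation}
\Big\{E\sup_{h\in\cH}\Big|\sum_{j>k}\G_m\ell(\cdot\,;\tilde d_{c_j(h)})\Big|^2\Big\}^{1/2}\le C(\sigma+\epsilon)\gamma_k .
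\label{crude}
\end{equation}
To see this, let $x\ge2$ and let $c$ be at level $j$. By Bernstein's inequality and \eqref{link}, $|\G_m\ell(\cdot\,;\tilde d_c)|\le Cx(\sigma+\epsilon)2^{j/2}D_c$ except with probability $2\exp(-x2^j)$. Over all nodes these probabilities sum to at most $Ce^{-x}$. Integrating the tail gives \eqref{crude}.

\medskip
\noindent\textbf{Proof of Lemma 2.}

By \eqref{eif}, $\phi_0$ has mean zero and is of the form
\[
\phi(o;u)=\zeta(o)u(a)+Ku(o),\qquad Ku(o)=\int K(o,a')u(a')\,da',\qquad |\zeta|,|K|\le C .
\]
We use only these properties and $f_0\le B$. They are preserved when an independent sign is appended to $O$ and multiplies $\phi_0$, and the covariance is then unchanged. The second claim therefore follows from the same proof.

Put $L=\log(1/\epsilon)$ and $M=L^{1/2}$. We may assume that $\epsilon$ is below a small constant depending on $B$, since otherwise \eqref{crude} already gives the result.

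\emph{Step 1: a nested smooth maximum.} Attach to the root three copies of the rest of the tree, labelled by $\varsigma\in\{1,-1,0\}$. In copy $\varsigma$, multiply $d_c$ and $\tilde d_c$ by $\varsigma$, and leave $D_c$, $x_c$ and $\vartheta_c$ unchanged. Call the nodes at level $\lceil\log_2n\rceil$ leaves. For each leaf $l$, choose $h$ in its cell and put
\[
H_l=\varsigma h,\qquad \tilde H_l=\varsigma Th,\qquad R_l=H_l-\tilde H_l,\qquad \mu_l=t\,\mathbf{1}(\varsigma=0).
\]
The branch of $l$ is continued below the leaf along the cells containing $h$. It suffices to prove that
\begin{equation}
E\max_l\{\G_n\phi(\cdot\,;\tilde H_l)+\mu_l\}\le E\max_l\{\G(H_l)+\mu_l\}+C\gamma_0/M .
\label{goal}
\end{equation}

For $c$ at level $k$, let $\beta_c=M2^{k/2}/D_c$. Siblings share this value, and $\beta_{c'}\ge2^{1/2}\beta_c$ for a child $c'$ of $c$. For a vector $y$ indexed by leaves, define $F_l=y_l$ and, at nodes above the leaves,
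\[
F_c=\beta_{c'}^{-1}\log\sum_{c'}\exp(\beta_{c'}F_{c'}),
\]
where the sum is over the children of $c$. Let $F(y)$ be the value at the root. It is 1-Lipschitz in the maximum norm.

Consider the random walk from the root that moves from $c$ to $c'$ with probability $\exp\{\beta_{c'}(F_{c'}-F_c)\}$. Let $\nu(c)$ be the probability that it visits $c$, and let $\nu[\,\cdot\,]$ denote averaging over its final leaf. Write $E_c$, $\Var_c$ and $\Cov_c$ for moments of one step from $c$. The difference $F_c-E_cF_{c'}$ is $\beta_{c'}^{-1}$ times the entropy of that step. For a step to level $k$, this entropy is at most $\log(3\cdot2^{2^k})\le2^{k+1}$. Hence
\begin{equation}
\max_ly_l\le F(y)\le\nu[y]+2\gamma_0/M .
\label{soft}
\end{equation}
Differentiating the recursion gives $\partial F/\partial y_l=\nu(l)$, and the Hessian is the positive semidefinite form
\begin{equation}
F''[U,V]=\sum_{c}\nu(c)\,\beta_{c'}\,\Cov_c\big(\nu[U|c'],\nu[V|c']\big),
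\label{hess}
\end{equation}
where the sum is over nodes above the leaves.

\emph{Step 2: a second-order expansion.} In this step the tree stops at the leaves. Fix $y$. Let $u=(u_c)$ be random, with $u=0$ at the root and $\beta_c|u_c|\le\eta/4$ elsewhere, where $\eta\le0.1$. Let $U_l$ be the sum of the $u_c$ along the branch to $l$. For random arrays indexed by nodes, define
\[
\|u\|_*^2=\sum_{c\ne\text{root}}\nu(c)\beta_cEu_c^2 .
\]
We claim that there is a quadratic form $\mathcal{V}$, depending only on $y$, such that
\begin{equation}
E\big|F(y+U)-F(y)-\nu[U]-\mathcal{V}(u)\big|\le C\eta\|u\|_*^2 .
\label{taylor}
\end{equation}

Let $p_c$ be $F_c(y+U)-F_c(y)$ minus the sum of $u$ over the strict ancestors of $c$. Then $p_l=u_l$ at leaves, and
\[
p_c=u_c+\beta_{c'}^{-1}\log E_c\exp(\beta_{c'}p_{c'})
\]
elsewhere. Since $\beta$ grows geometrically along branches, $\beta_c|p_c|\le(\eta/4)(1-2^{-1/2})^{-1}\le\eta$ below the root.

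Let $(\mathcal{E}p)_c=E_cp_{c'}$, with value zero at leaves, and define $q$ by $p=u+\mathcal{E}p+q$. Taylor expansion of the cumulant generating function gives
\begin{equation}
0\le q_c\le\beta_{c'}E_cp_{c'}^2\le\eta E_c|p_{c'}|,\qquad
\big|q_c-\tfrac12\beta_{c'}\Var_c(p_{c'})\big|\le C\eta\,\beta_{c'}E_cp_{c'}^2 .
\label{cgf}
\end{equation}
Jensen's inequality and the growth of $\beta$ show that $\|\mathcal{E}p\|_*\le2^{-1/4}\|p\|_*$ for every array. Since $1.1\times2^{-1/4}<1$, it follows that $\|p\|_*\le C\|u\|_*$.

Let $z$ solve $z=u+\mathcal{E}z$, so that $z$ is linear in $u$. From $p-z=\mathcal{E}(p-z)+q$ we get $\|p-z\|_*\le C\eta\|u\|_*$. Unrolling the recursion at the root gives
\[
F(y+U)-F(y)=\nu[U]+\sum_c\nu(c)q_c .
\]
Take $\mathcal{V}(u)=\frac12\sum_c\nu(c)\beta_{c'}\Var_c(z_{c'})$. By \eqref{cgf} and the Cauchy--Schwarz inequality, the left side of \eqref{taylor} is at most $C\eta\|p\|_*^2+\|p-z\|_*\|p+z\|_*$. This proves the claim.

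\emph{Step 3: passage to a Gaussian vector.} Extend the sample to an infinite independent sequence. For $N\ge n$, let $y^{(N)}_l=\G_N\phi(\cdot\,;\tilde H_l)+\mu_l$. We pass from the law of $y^{(N)}$ to that of $y^{(2N)}$ by $N$ replacements. Each exchanges one summand $u_c=N^{-1/2}\phi(O;\tilde d_c)$ for
\[
u'_c=(2N)^{-1/2}\{\phi(O';\tilde d_c)+\phi(O'';\tilde d_c)\},
\]
where $O'$ and $O''$ are new observations. The two arrays have mean zero and the same covariance. By \eqref{link}, both satisfy the condition of Step 2 with $\eta=CM\epsilon(n/N)^{1/2}$. For every $y$, both have squared norm at most
\[
CN^{-1}\sum_c\nu(c)\beta_cD_c^2\le CM\gamma_0/N .
\]
Apply \eqref{taylor} conditionally on the other summands. The expected linear and quadratic terms cancel, so
\[
|EF(y^{(N)})-EF(y^{(2N)})|\le CM^2\epsilon\,(n/N)^{1/2}\gamma_0 .
\]
Sum over $N=n,2n,4n,\ldots$. There are finitely many leaves, $F$ is Lipschitz, and second moments are bounded. The central limit theorem therefore gives
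\begin{equation}
EF(y^{(n)})\le EF\big\{(\G(\tilde H_l)+\mu_l)_l\big\}+CM^2\epsilon\gamma_0 .
\label{lind}
\end{equation}

\emph{Step 4: undoing the truncation.} Represent $\G(u)=\mathbb{Z}\{\phi(\cdot\,;u)\}$, where $\mathbb{Z}$ is the isonormal process on $L_2(P_0)$. Then $\mathbb{Z}(Ku)=\int\Gamma u$, where $\Gamma(a')=\mathbb{Z}\{K(\cdot,a')\}$ and $E\|\Gamma\|_4\le C$.

Let $k_0=\lceil2\log_2(1/\epsilon)\rceil$. Let $\tilde H^0_l$ be the sum of the first $k_0$ terms of $\tilde H_l$, so that $\|\tilde H_l-\tilde H_l^0\|_2\le\epsilon\gamma_0$. From now on, evaluate $F$, $F''$ and $\nu$ at
\[
y_l=\mathbb{Z}(\zeta\tilde H_l+K\tilde H^0_l)+\mu_l .
\]
By H\"older's inequality and \eqref{resid}, $y_l$ is within $C\epsilon\gamma_0\|\Gamma\|_4$ of both $\G(\tilde H_l)+\mu_l$ and $\G(H_l)+\mu_l-\mathbb{Z}(\zeta R_l)$. Combining this with \eqref{soft} and \eqref{lind}, the left side of \eqref{goal} is at most
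\begin{equation}
E\max_l\{\G(H_l)+\mu_l\}-E\nu[\mathbb{Z}(\zeta R)]+C\gamma_0(M^{-1}+M^2\epsilon).
\label{almost}
\end{equation}
It remains to bound $E\nu[\mathbb{Z}(\zeta R)]$ from below. Gaussian integration by parts gives
\begin{equation}
E\nu[\mathbb{Z}(\zeta R)]=E\int\Big\{\zeta(o)^2F''[\tilde H(a),R(a)]+\zeta(o)F''[K\tilde H^0(o),R(a)]\Big\}\,dP_0(o).
\label{ibp}
\end{equation}
In the term of \eqref{hess} for a node at level $k-1$, links at levels below $k$ are constant and can be dropped.

For the second part of \eqref{ibp}, only $k\le k_0$ contributes, and what remains of $K\tilde H^0$ is bounded by $C(k_0-k+1)D_{c'}$. By \eqref{resid}, that part has absolute value at most
\[
CM\sum_{k\le k_0}2^{k/2}(k_0-k+1)\max_l\|R_l\|_1\le CM\epsilon\gamma_0 .
\]

For the first part, let $S_l$ be the sum of $d_c\sin\vartheta_c\cos\vartheta_c$ along the branch of $l$. We compare $F''[\tilde H,R]$ with $F''[S,S]\ge0$. For any two angles,
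\[
\cos^2\vartheta\sin^2\vartheta'-\sin\vartheta\cos\vartheta\sin\vartheta'\cos\vartheta'=\cos\vartheta\sin\vartheta'\sin(\vartheta'-\vartheta).
\]
Let $b$ and $b'$ be any nodes, at levels $j$ and $j'$. Since $xx'|\log(x/x')|\le x^2+x'^2$,
\begin{align*}
\int|d_bd_{b'}||\vartheta_b-\vartheta_{b'}|
&\le\frac{\pi D_bD_{b'}}{2L}\int x_bx_{b'}\big\{|\log(x_b/x_{b'})|+|j-j'|\big\}\\
&\le\frac CL(1+|j-j'|)D_bD_{b'} .
\end{align*}
Write $D_j(l)$ for the value of $D$ at level $j$ on the branch of $l$, and put $J_k(l)=\sum_{j\ge k}(1+j-k)D_j(l)$. Let a superscript $(k)$ restrict a sum of links to levels $j\ge k$. For any two leaves, the last two displays give
\[
\int\big|\tilde H^{(k)}_lR^{(k)}_{l'}-S^{(k)}_lS^{(k)}_{l'}\big|\le CL^{-1}J_k(l)J_k(l').
\]

Each covariance in \eqref{hess} is a difference of two averages of $U_lV_{l'}$. In one, $l$ and $l'$ are independent given a common child $c'$. In the other, they are independent given $c$. In both, each leaf has marginal law $\nu(\cdot|c)$. Therefore
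\[
\int\big|F''[\tilde H,R]-F''[S,S]\big|\le\frac{CM}{L}\max_l\sum_{k\ge1}\frac{2^{k/2}J_k(l)^2}{D_k(l)} .
\]
The Cauchy--Schwarz inequality and the monotonicity of $D_j$ give $J_k^2\le2D_k\sum_{j\ge k}(1+j-k)^4D_j$. Exchanging the order of summation bounds the last display by $CM\gamma_0/L$.

Since $\zeta$ and $f_0$ are bounded, \eqref{ibp} is at least $-C\gamma_0(M/L+M\epsilon)$. Substituting into \eqref{almost}, with $M=L^{1/2}$ and $\epsilon=e^{-L}$, proves \eqref{goal}.

\medskip
\noindent\textbf{Proof of Theorem 1.}

Fix a fold $v$, and let $P_0$ integrate over a new observation with all fitted functions held fixed. Put $\rho=\rho_{Q,v}+\rho_{g,v}$ and
\[
\tau(a)=|(\PP_{v+1}-P_0)Q_v(\cdot,a)|+|(\PP_{v+1}-P_0)g_v(a|\cdot)| .
\]
Then $|\theta_v-\theta_0|+|f_v-f_0|\le\rho+\tau$. The fourth moment bound for means of bounded variables gives $E\|\tau\|_4\le Cn^{-1/2}$.

Let $q_v(a)=f_0(a)^{-1}\int(g_0/g_v)(Q_0-Q_v)\,dP_{0,W}$, so that $|q_v|\le C\rho$. Put
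\[
V_v(w,a)=Q_v(w,a)-Q_0(w,a)+g_v(a|w)q_v(a).
\]
The law of $W$ given $A=a$ has density $g_0/f_0$ with respect to $P_{0,W}$. Hence
\begin{align*}
E_0[\xi_v|A=a]&=\theta_v(a)-\theta^*(a)+f_v(a)q_v(a)\\
&=\theta_0(a)-\theta^*(a)+b_v(a)+(\PP_{v+1}-P_0)(Q_0+V_v)(\cdot,a).
\end{align*}
With $\zeta_v=\xi_v-P_0\xi_v$, we have $\Cov_v(\xi_v,u)=\PP_v(\zeta_v\bar u)-\PP_v\zeta_v\,\PP_v\bar u$. Split $\PP_v(\zeta_v\bar u)$ into its $P_0$-mean and its fluctuation, use the last display for the mean, and average over $v$. The terms $(\PP_v-P_0)(\zeta_0\bar u)$ and $(\PP_{v+1}-P_0)\int Q_0\bar uf_0$ combine to give $\PP_n\phi_0(\cdot\,;u)$. We obtain the exact identity
\[
r_n(h)=\frac13\sum_{v=1}^3\Big\{\int b_v\bar hf_0+(R_{1,v}+R_{2,v}+R_{3,v})(Th)+R_{4,v}(h-Th)\Big\},
\]
where
\begin{align*}
R_{1,v}(u)&=(\PP_v-P_0)\{(\zeta_v-\zeta_0)\bar u\}, &
R_{2,v}(u)&=(\PP_{v+1}-P_0)\int V_v(\cdot,a)\bar u(a)f_0(a)\,da,\\
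R_{3,v}(u)&=-\PP_v\zeta_v\,\PP_v\bar u, &
R_{4,v}(u)&=\int(m_v-m_0)u-\int b_v\bar uf_0 .
\end{align*}
The first term in $r_n(h)$ is bounded by $\Delta_n$.

We have $E_0[(\xi_v-\xi_0)^2|A=a]\le C\{\rho(a)+\tau(a)\}^2$. The function $\ell(\cdot\,;u)=(\zeta_v-\zeta_0)\bar u$ therefore satisfies
\begin{equation}
|\ell(o;u)|\le C\|u\|_\infty,\qquad
\|\ell(\cdot\,;u)\|_{L_2(P_0)}\le C\big\{\|(\rho+\tau)u\|_2+\|\rho+\tau\|_2\|u\|_2\big\}.
\label{small}
\end{equation}
The last bound is at most $C(\|\rho\|_\infty\|u\|_2+\|\tau\|_2\|u\|_\infty)$. Conditionally on the other two folds, \eqref{crude} thus applies with $\sigma=C(\|\rho\|_\infty+\epsilon n^{1/2}\|\tau\|_2)$.

The function in $R_{2,v}$ depends only on $I_{v+2}$ and satisfies \eqref{small} with $\tau=0$. For $R_{3,v}$, use $E(\PP_v\zeta_v)^2\le C/n$, the Cauchy--Schwarz inequality and \eqref{crude} with $\sigma=C$. Together,
\begin{equation}
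n^{1/2}E\sup_h|(R_{1,v}+R_{2,v})(Th)|\le C\gamma_0(\delta_n+\epsilon),\qquad
n^{1/2}E\sup_h|R_{3,v}(Th)|\le C\gamma_0n^{-1/2}.
\label{R123}
\end{equation}

Finally, $|m_v-m_0|+|b_v|\le C(\|\rho\|_\infty+\tau+\|\tau\|_1)$, so that
\[
|R_{4,v}(u)|\le C\big(\|\rho\|_\infty\|u\|_1+\|\tau\|_4\|u\|_{4/3}\big).
\]
By \eqref{resid}, $n^{1/2}E\sup_h|R_{4,v}(h-Th)|\le C\gamma_0(\delta_n/\epsilon^2+\epsilon)$. Since $\gamma_0\le C\omega$, this proves \eqref{linear}. Inequality \eqref{main} follows from \eqref{linear} and Lemma 2.

\medskip
\noindent\textbf{Proof of Proposition 1.}

(a) Along a path $(1+xs)\,dP_0$ with $s$ bounded, $m_P(a)$ is differentiable in $x$ uniformly in $a$. Hence \eqref{eif} is the efficient influence function for every $h\in L_2$, by continuity from bounded $h$. The local asymptotic minimax theorem \citep[Theorem 25.21]{vdv} bounds the local minimax risk of a finite-dimensional parameter below by its Gaussian risk, for any symmetric convex loss. Apply it to $(\psi_P(h))_{h\in S}$ with $S\subset\cH$ finite, and let $S$ increase to a dense subset.

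For attainment, $P_{n,s}$ satisfies Assumption A with $2B$ in place of $B$ once $n$ is large. The functions $\zeta$ and $K$ for $P_{n,s}$ converge uniformly to those for $P_0$. The associated Gaussian process therefore has variance at most $\Var\,\G(u)+\kappa_n^2\|u\|_2^2$ for all $u$, where $\kappa_n\to0$. By Jensen's inequality, the first term on the right of \eqref{main} is at most the corresponding term for $\G+\kappa_nZ$, with $Z$ independent. That term is at most $E(\nH{\G}-t)_++\kappa_n\omega$.

(b) Fix $h\in\cH$. Under $P^\circ$, let $W$ and $A$ be uniform on $[0,1]$ and let $Y$ be a random sign, all independent. Any further coordinates of $W$ are set to zero. Split $[0,1]$ into $N$ equal cells. For $\lambda\in\{-1,1\}^N$, let $s_\lambda(w)$ equal $\lambda_i$ on the first half of cell $i$ and $-\lambda_i$ on the second half. With $\chi(a)=\mathrm{sign}(a-1/2)$, put $u_1=\delta_g\chi/2$ and $u_2=-\delta_Q\chi\,\mathrm{sign}(h)/2$, and define
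\[
dP_\lambda=\big[1+s_\lambda(w)\{u_1(a)+yu_2(a)\}\big]\,dP^\circ .
\]
Under $P_\lambda$, we have $g=1+s_\lambda u_1$, $Q=s_\lambda u_2/g$, $f=1$ and $\theta=-u_1u_2/(1-u_1^2)$. So $P^\circ$ and all the $P_\lambda$ meet the constraints, and
\[
\psi_{P_\lambda}(h)-\psi_{P^\circ}(h)=\int\theta h\ge\delta_Q\delta_g\|h\|_1/4 ,
\]
with the same value for all $\lambda$.

When the $W_i$ lie in distinct cells, the likelihood ratio averaged over $\lambda$ equals one. The uniform mixture of the $P_\lambda^n$ is thus within $n^2/N$ of $(P^\circ)^n$ in total variation. Le Cam's two-point bound, with $N\to\infty$, gives the claim.

\medskip
\noindent\textbf{Proof of Theorem 2.}

We first show that $\nH{r_n}=o_P(n^{-1/2})$. Under C2 this follows from \eqref{linear}.

Under C3, use \eqref{link1}, with dominated convergence at the finitely many nodes of level at most $k$. This gives $\limsup_nn^{1/2}\sup_h\|h-Th\|_1\le2\gamma_k/\epsilon^2$ for every $k$, so the limit is zero. Since $|R_{4,v}(u)|\le C\|u\|_1$, the term $R_{4,v}$ is negligible. So is $R_{3,v}$, by \eqref{R123}. For any family satisfying \eqref{small}, the levels beyond $k$ contribute at most $C\gamma_k$ to the empirical process, by \eqref{crude}. Each of the finitely many remaining nodes contributes $o_P(1)$, because $|\tilde d_c|\le|d_c|\in L_2$ while $\rho+\tau$ is bounded and $\|\rho+\tau\|_2=o_P(1)$. Letting $k\to\infty$ handles $R_{1,v}$ and $R_{2,v}$.

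Now let $X_n(h)=\G_n\phi_0(\cdot\,;Th)$. Since $\epsilon^2n^{1/2}\to\infty$, dominated convergence gives $\|Th-h\|_2\to0$ for each $h$. So $X_n(h)-\G_n\phi_0(\cdot\,;h)\to0$ in mean square, which proves asymptotic linearity. We claim that
\begin{equation}
\inf_{S\subset\cH\text{ finite}}\ \limsup_{n\to\infty}E\Big\{\nH{X_n}-\max_{h\in S}|X_n(h)|\Big\}=0 .
\label{finite}
\end{equation}
Under C2, Lemma 2 gives $\limsup_nE\nH{X_n}\le E\nH{\G}$. Also $E\max_S|X_n|\to E\max_S|\G|$, which can be made arbitrarily close to $E\nH{\G}$. This is the step at which the leading constant must equal one. Under C3, \eqref{crude} bounds the expected largest oscillation of $X_n$ within cells of $\mathcal{P}_k$ by $C\gamma_k$, and we take one point from each cell.

The difference in \eqref{finite} is nonnegative and decreases as $S$ grows. Together with finite-dimensional convergence, this gives $\nH{X_n}\rightsquigarrow\nH{\G}$ and proves (a).

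Under C3, the oscillation bound also gives asymptotic tightness, and hence weak convergence \citep[Theorems 1.5.4 and 1.5.6]{vdvw}. In the Donsker case, $X_n-\G_n\phi_0$ is asymptotically tight and its marginals tend to zero, so it tends to zero uniformly. This proves (b).

Under $H_0$, the family $e\{\phi_v(o;u)-\phi_0(o;u)\}$ has mean zero and satisfies \eqref{small}. The arguments for $R_{1,v}$ show that replacing $\phi_v$ by $\phi_0$ changes $\Psi_n^\sharp$ by $o_P(1)$. The resulting process satisfies \eqref{finite}, by the second claim of Lemma 2 under C2 and by \eqref{crude} under C3. On a finite set $S$ we may replace $Th$ by $h$, and the conditional multiplier central limit theorem applies \citep[Lemma 2.9.5]{vdvw}. Markov's inequality converts the unconditional approximation errors into conditional ones. This proves the convergence in (c).

If $t^*$ is the $1-\alpha$ quantile of $\nH{\G}$, it follows that $t_n\ge t^*-o_P(1)$, and that $t_n\to t^*$ in probability under the extra condition. The two statements about the level now follow from \eqref{limit}.

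\medskip
\noindent\textbf{Proof of Corollary 1.}

(a) Constants here may also depend on $s$ and the H\"older bound. Let $u=\theta_0-\theta_n^*$ and $\varrho_n=(\log n/n)^{s/(2s+1)}$, and take $n$ large enough that $\lambda_n\ge\varrho_n$. There is a point at which $|\bar u|\ge\lambda_n/2$. Let $I$ be a dyadic interval around it whose length $2^{-j}$ is comparable to a sufficiently small multiple of $\varrho_n^{1/s}$.

On $I$, the function $u$ varies by at most $\lambda_n/4$. For $s\le1$ this is immediate. For $s>1$ it follows from the interpolation inequality $\|u'\|_\infty\le C\lambda_n^{1-1/s}$. Hence
\[
n^{1/2}\nH{\psi_0}\ge\frac{n^{1/2}\lambda_n}{4B}\Big(\frac{2^{-j}}{j}\Big)^{1/2}\ge\frac{\lambda_n}{C\varrho_n}\to\infty .
\]
The bounds in Lemma 2 and \eqref{linear} are uniform in $\theta^*$, and $E\nH{\G}\le C\omega$. Thus $n^{1/2}\nH{\psi_n-\psi_0}=O_P(1)$. The critical value does not depend on $\theta^*$, so it is $O_P(1)$ by Theorem 2 applied with $\theta^*=\theta_0$.

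(b) Since $\cH$ is Donsker, the class $\{\bar h:h\in\cH\}$ has a $P_0$-integrable envelope $H$ \citep[Corollary 2.3.13]{vdvw}. Split $[0,1]$ into $N=\lfloor n^{1/(2s+2)}\rfloor$ equal intervals. One of them, $I$, satisfies $P_0\{(1+H)\mathbf{1}_I\}\le P_0(1+H)/N$.

Let $\theta_n^*-\theta_0$ be a fixed smooth bump, rescaled to have support $I$ and height $\lambda_n$. Its H\"older norm is $O(\lambda_nN^s)=o(1)$. The two one-step estimators differ by the sample covariance of this bump with $h$. Uniformly in $h$, that covariance is bounded in absolute value by
\[
\lambda_n\{\PP_n(H\mathbf{1}_I)+\PP_n\mathbf{1}_I\,\PP_nH\}=O_P(\lambda_n/N)=o_P(n^{-1/2}).
\]

\end{document}
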